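# The price of consistency in the diversity index polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diversity index distributes the edge lengths of a phylogenetic tree among its $n$ species, and the resulting score vectors form the diversity index polytope. An index is consistent if all edges above a vertex are divided between the two lineages below it in the same proportion. Consistency has been treated as a normalization that loses no score vector. We show that it is a real restriction and determine its price. We characterize the trees on which nothing is lost, and prove that the worst-case loss for a non-negative linear criterion is a factor $\Theta(\sqrt n)$. Under the exponential time hypothesis, finding the best consistent index takes time $2^{\Theta(n/\log n)}$. Finally, we prove a universality theorem: the consistent indices that induce one ranking of the species can form any bounded set defined by rational polynomial equations and strict inequalities.

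## 1. Introduction

Conservation programmes use phylogenetic diversity indices to decide which species to protect first. Since different indices give different priorities, Manson and Steel [10] proposed to study all of them at once. Frohn and Manson [5, 6] developed this into a polyhedral approach, in which an index is selected by optimizing over the possible score vectors. Both lines of work simplify their analysis by restricting to *consistent* indices. In this article we ask what this restriction costs.

Let $T$ be a binary rooted tree with root $\rho$ and a leafset $X$ of $n\ge 2$ *taxa*. For a vertex $v$, let $T[v]$ be the pendant subtree rooted at $v$ and let $X[v]$ be its leafset. For $v\ne\rho$, let $\ell(v)\ge0$ be the length of the edge entering $v$. We call $(T,\ell)$ a *rooted phylogenetic $X$-tree*. It is *ultrametric* if all taxa have the same distance from $\rho$.

A *diversity index* assigns to every $v\neq\rho$ a probability distribution $\gamma_v$ on $X[v]$, subject to the *neutrality conditions*
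$$\gamma_{v'}(\phi(x))=\gamma_v(x)\quad\text{for every isomorphism }\phi:T[v]\to T[v']\text{ and }x\in X[v].\tag{1.1}$$
Isomorphisms ignore labels and lengths, and $v=v'$ is allowed. The *score* of a taxon $x$ is
$$s_x=\sum_{v\ne\rho:\ x\in X[v]}\ell(v)\gamma_v(x).$$
The index is *consistent* if
$$\gamma_u(X[w])=\gamma_u(X[v])\cdot\gamma_v(X[w])\tag{1.2}$$
whenever $w$ is a child of $v$ and $u\ne\rho$ is an ancestor of $v$. This is the consistency condition of [5, Section 2], written without constants of proportionality so that it also covers $\gamma_u(X[v])=0$. For instance, the Fair Proportion Index $\gamma_v(x)=1/|X[v]|$ is consistent.

**Definition 1.1.** The *diversity index polytope* $\mathcal P(T,\ell)$ is the set of score vectors of all diversity indices. We write $\mathcal C(T,\ell)$ for the set of score vectors of consistent indices.

Proposition 2.7.1 of [5], attributed there to [10, Proposition 11], states that these two sets are equal. This fails already for seven taxa.

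**Example 1.2.** Let $T=((((x_1,x_2),x_3),x_4),((x_5,x_6),x_7))$, with all lengths equal to one. By neutrality, $x_3$ and $x_7$ receive the same share $z$ of the edges above their three-taxon subtrees. If $x_3$ and $x_4$ receive shares $a$ and $b$ of the edge above the four-taxon subtree, then
$$(s_3,s_4,s_7)=(1+z+a,\ 1+b,\ 1+z).$$
Here $z\in[0,1]$, $a,b\ge0$ and $a+b\le1$, so $\mathcal P(T,\ell)$ is a three-dimensional prism. Consistency means $a=z(1-b)$. Hence $\mathcal C(T,\ell)$ is a piece of the saddle surface $s_3-1=(s_7-1)(3-s_4)$. It is not convex, and it misses the score vector with $(s_3,s_4,s_7)=(2,1,1)$.

We measure the difference between $\mathcal P(T,\ell)$ and $\mathcal C(T,\ell)$ in four ways.

1. *Trees.* We characterize the trees for which the two sets agree for all edge lengths (Proposition 3.1).
2. *Value.* For a non-negative linear selection criterion, consistency costs a factor of at most $2\sqrt n$, and it can cost $(1-o(1))\sqrt n$ (Theorem 3.3). For individual taxa the worst factor is $\Theta(n)$ (Proposition 3.2).
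3. *Optimization.* Selecting the best consistent index is NP-hard, and the convex hull of $\mathcal C(T,\ell)$ can require $2^{n^{1-o(1)}}$ inequalities, even with additional variables (Theorem 3.4).
4. *Rankings.* The consistent indices inducing a given ranking can form any bounded set defined by rational polynomial equations and strict inequalities (Theorem 3.8). Deciding whether there is one is complete for the existential theory of the reals (Corollary 3.9).

In particular, the polynomial-size description of the consistent score vectors proposed in [5, Section 3] cannot hold for all trees. Linear optimization over $\mathcal P(T,\ell)$ itself does take polynomial time, because the $O(n^2)$ numbers $\gamma_v(x)$ can serve as variables. In the same variables, the indices inducing a given ranking form a convex set that linear programming can test for emptiness. Thus the difficulties in items 3 and 4 are caused by consistency.

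Earlier worst-case results compare an index with phylogenetic diversity [2] or follow a ranking through extinctions [4]. To our knowledge, none compares consistent with arbitrary indices. The closest analogue is the restriction to memoryless policies in partially observable Markov decision processes, which is known to produce non-convex semialgebraic sets [13] and $\exists\mathbb R$-complete problems [9]. There one may choose which states share a parameter, whereas here the tree shape dictates it. Our universality theorem is modelled on that of Mnëv [12] and passes through an arithmetic normal form, as in Shor [15]. Transferring lower bounds through faces and projections is also standard [3].

The mechanism behind our constructions is visible in Example 1.2. Under consistency, a score is a polynomial in the proportions chosen at the vertices. Neutrality makes all copies of a subtree use the same proportions, although their lengths and ancestors may differ. A repeated subtree therefore acts as a variable that can be read in several places.

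Section 2 parameterizes the consistent indices and lists the results we cite. Section 3 treats the four items in order, and Section 4 discusses open problems.

## 2. Notation and background

A *shape* is an isomorphism class of binary rooted trees. We write $\bullet$ for a single leaf and $(S,S')$ for the shape whose root has subtrees $S$ and $S'$, called its *parts*. The shape $(\bullet,\bullet)$ is a *cherry*. We call $(S,S')$ *symmetric* if $S=S'$ and *asymmetric* otherwise. We apply the same words to an interior vertex $v\ne\rho$ according to the shape of $T[v]$. The root receives neither name, since it has no distribution $\gamma_\rho$.

An *orbit of $v$* is an orbit of the automorphism group of $T[v]$ on $X[v]$. If $v$ is asymmetric, its orbits are those of its two children. If $v$ is symmetric, each orbit is the union of two corresponding orbits of its children. By (1.1), a diversity index amounts to an independent choice, for each shape, of a distribution that is constant on orbits.

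A choice of *ratios* assigns to the children $w,w'$ of each interior vertex $v\ne\rho$ numbers $z(w),z(w')\ge0$ with sum one, invariantly under isomorphisms between the trees $T[v]$. Both ratios at a symmetric vertex equal $1/2$, and each asymmetric shape has one free ratio. So the choices of ratios form a cube $[0,1]^d$, where $d$ counts the shapes of asymmetric vertices. This parameterization goes back to [10].

**Proposition 2.1.** *Let $(T,\ell)$ be a rooted phylogenetic $X$-tree.*

1. *Consistent indices correspond bijectively to choices of ratios, with $\gamma_v(x)$ equal to the product of the ratios used on the way from $v$ to $x$. If $x=v_0,v_1,\dots,v_r,\rho$ is the path from $x$ to the root and $p_t=z(v_{t-1})$, then*
$$s_x=\ell(v_0)+\ell(v_1)p_1+\ell(v_2)p_1p_2+\dots+\ell(v_r)p_1\cdots p_r.\tag{2.1}$$
2. *Call a consistent index* pure *if it is a vertex of $[0,1]^d$. For a pure index, each $\gamma_v$ is uniform on one orbit of $v$.*
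3. *The set $\operatorname{conv}\mathcal C(T,\ell)$ is the convex hull of the score vectors of pure indices.*

*Proof.* Given a consistent index, put $z(w)=\gamma_v(X[w])$ for each child $w$ of $v$. These are ratios by (1.1), and repeated use of (1.2) gives the product formula. Conversely, products of ratios are distributions satisfying (1.1) and (1.2). Part 2 follows by induction from the description of orbits above. The shapes along a directed path are distinct, so (2.1) is affine in each coordinate of the cube separately. This gives part 3. ∎

Our constructions need many distinct small shapes.

**Lemma 2.2.** *For every $N\ge1$ there are distinct shapes $H_1,\dots,H_N$ with $h=3\lceil\log_2N\rceil+3$ leaves each.*

*Proof.* Start with the shape on three leaves. Repeatedly replace the current shape $S$ by either $((S,\bullet),(\bullet,\bullet))$ or $((S,(\bullet,\bullet)),\bullet)$. Each step adds three leaves, and the choices can be recovered by descending into the larger part. ∎

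We write $A_i=(\bullet,H_i)$ and call the leaf adjacent to its root *marked*. The ratio towards this leaf is denoted by $z_i$.

To *hang* a list of at least two shapes, take any binary tree with one leaf per entry and replace the leaves by these shapes. Give length one to the edges entering their roots and length zero to all other edges. The result is ultrametric.

The *extension complexity* of a polytope is the least number of inequalities describing a polyhedron that projects onto it. It does not increase when we pass to a face or an affine image. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the solvability of real polynomial equations and inequalities. We use the following known results.

**Proposition 2.3.**

1. *Computing the stability number of a graph with $N$ vertices and $m$ edges is NP-hard. Under the exponential time hypothesis it cannot be done in time $2^{o(N+m)}$* [8].
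2. *There is an infinite family of bounded-degree graphs whose stable set polytopes have extension complexity $2^{\Omega(N/\log N)}$, where $N$ is the number of vertices* [7, Theorem 1].
3. *Place variables with finite domains on the vertices of a forest, with constraints on single variables and on adjacent pairs. Encode a solution by one indicator per variable and value. The convex hull of the solutions has an explicit extended formulation of size polynomial in the total domain size* [16, Proposition 4.1].
4. *The convex hull of a union of polytopes with extension complexities $e_1,\dots,e_m$ has extension complexity at most $\sum_i(e_i+1)$* [1].
5. *Solvability of strict polynomial inequalities with integer coefficients is $\exists\mathbb R$-complete* [14], *even when the degrees are bounded by a suitable constant* [11, proofs of Propositions 3.2 and 3.5].

## 3. On the price of consistency

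### 3.1. The trees on which nothing is lost

**Proposition 3.1.** *We have $\mathcal C(T,\ell)=\mathcal P(T,\ell)$ for all $\ell$ if and only if one of the following holds:*

1. *no two asymmetric vertices have the same shape;*
2. *the two children of $\rho$ are the only asymmetric vertices.*

*Proof.* Assume condition 1 and take any diversity index. For $v\ne\rho$, let $f(v)=\sum_u\ell(u)\gamma_u(X[v])$, where $u$ ranges over $v$ and its ancestors other than $\rho$. If $v$ has children $w,w'$, then $f(w)-\ell(w)$ and $f(w')-\ell(w')$ are non-negative and sum to $f(v)$. They are equal when $v$ is symmetric, because exchanging the two subtrees is an automorphism of every $T[u]$ in the sum.

Put $z(w)=(f(w)-\ell(w))/f(v)$, or $z(w)=1/2$ if $f(v)=0$. By condition 1 these numbers are ratios. Expanding $f(w)=\ell(w)+z(w)f(v)$ shows that $s_x=f(x)$ has the form (2.1). Hence $s\in\mathcal C(T,\ell)$.

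Under condition 2, every vertex $v$ occurring in (1.2) is symmetric, so every index is consistent.

Now suppose that both conditions fail. Then there are distinct asymmetric vertices $v,v'$ of the same shape such that the parent $u$ of $v$ is not $\rho$. Indeed, otherwise the children of $\rho$ would be the only asymmetric pair of equal shape, and any further asymmetric vertex would give a second such pair.

Let $w_1,w_2$ be the children of $v$, and let $w_1'$ be the child of $v'$ corresponding to $w_1$. Set $\ell(u)=\ell(v')=1$ and all other lengths to zero. Choose an index in which $\gamma_{v'}$ is supported on $X[w'_1]$ and $\gamma_u$ is uniform on an orbit meeting $X[w_2]$. This orbit avoids $X[w_1]$, since an automorphism that fixes $v$ fixes both its children. Thus $X[w_1]$ has total score zero, while $X[w_2]$ and $X[w_1']$ have positive total scores.

A consistent index with the same totals on $X[w_1]$ and $X[w_2]$ has $z(w_1)=0$. Then $z(w_1')=0$, so it gives $X[w'_1]$ total score zero. Hence $\mathcal C(T,\ell)\ne\mathcal P(T,\ell)$. ∎

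For example, both conditions fail whenever $n\ge7$ and $T$ has two pendant subtrees with three taxa each.

### 3.2. The loss in diversity index scores

First, we ask whether every index can be replaced by a consistent one without harming any taxon much. In the worst case, ignoring the given index and using Fair Proportion is optimal up to a constant factor.

**Proposition 3.2.** *The Fair Proportion scores $s^{\mathrm{FP}}$ satisfy $s^{\mathrm{FP}}\ge s/n$ for all $s\in\mathcal P(T,\ell)$. Conversely, for $n=2^{j+1}\ge4$ there are an ultrametric tree and $s\in\mathcal P(T,\ell)$ such that every $s'\in\mathcal C(T,\ell)$ satisfies $s'_x\le4s_x/n$ for some taxon with $s_x>0$.*

*Proof.* The first claim holds because $1/|X[v]|\ge\gamma_v(x)/n$.

For the second, let $S_0=\bullet$ and $S_i=((S_{i-1},\bullet),S_{i-1})$, so that $S_i$ has $2^{i+1}-1$ leaves. Hang $S_j$ and $\bullet$. Starting at the root of $S_j$, always moving into the smaller part leads to a leaf $O$. Always moving into the larger part leads to a cherry $O'$. Both are orbits, so some index gives each of them total score $1/2$.

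If a consistent index has ratio $p_i$ towards the smaller part of $S_i$, it gives $O$ the total $\prod_{i=1}^jp_i$ and $O'$ at most $\prod_{i=1}^j(1-p_i)$. The product of these numbers is at most $4^{-j}$, so one of them is at most $2^{-j}=2/n$. Scores are constant on $O'$, and the claim follows. ∎

Next, consider a selection criterion $c^\top s$ with $c\ge0$. For instance, $c_x$ could be the extinction probability of $x$. Here the loss is much smaller. The proof uses a version of Fair Proportion in which subtree sizes are capped at $\sqrt n$.

**Theorem 3.3.** *For every rooted phylogenetic $X$-tree and every $c\in\mathbb R^X_{\ge0}$,*
$$\max_{s\in\mathcal P(T,\ell)}c^\top s\ \le\ 2\sqrt n\,\max_{s\in\mathcal C(T,\ell)}c^\top s.$$
*There are ultrametric trees and vectors $c\in\{0,1\}^X$ for which the quotient of the two maxima is at least $(1-o(1))\sqrt n$.*

*Proof.* Let $M$ be the maximum over $\mathcal C(T,\ell)$. For $v\ne\rho$, let $\mu(v)$ be the largest average of $c$ over an orbit of $v$. Every $\gamma_v$ is a convex combination of uniform distributions on orbits. Hence
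$$\max_{s\in\mathcal P(T,\ell)}c^\top s\le\sum_{v\ne\rho}\ell(v)\mu(v).\tag{3.1}$$

*A partition into chains.* Link each asymmetric vertex to one child with the same value of $\mu$. The links partition the non-root vertices into directed paths, which we call chains. A chain $Q$ ends at a leaf or at a symmetric vertex $b_Q$. Choose an orbit $O_Q$ of $b_Q$ with average $\mu(b_Q)$. For every $v\in Q$, the set $O_Q$ is then an orbit of $v$ with average $\mu(v)$.

The path from the top of $Q$ to a fixed taxon in $O_Q$ visits distinct shapes. So some pure index has ratio one along this path at each of its asymmetric vertices. By Proposition 2.1.2, this index makes $\gamma_v$ uniform on $O_Q$ for all $v\in Q$. Since $c\geq 0$, we obtain
$$\sum_{v\in Q}\ell(v)\mu(v)\le M.\tag{3.2}$$

*The capped index.* Let $k=\sqrt n$ and $\omega(v)=\min\{|X[v]|,k\}$. For a vertex $v$ with children $w,w'$, put
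$$\delta(v)=\omega(w)+\omega(w')-\omega(v)\ge0,$$
and put $\delta=0$ at leaves. The sum of $\delta$ over all vertices telescopes to $n-\omega(\rho)$. Hence the numbers $D_Q=\sum_{v\in Q}\delta(v)$ satisfy $\sum_QD_Q\le n$.

Let $\gamma^*$ be the consistent index with ratios
$$z(w)=\frac{\omega(w)}{\omega(w)+\omega(w')}=\frac{\omega(w)}{\omega(v)}\Bigl(1+\frac{\delta(v)}k\Bigr)^{-1}.$$
The second equality holds because $\delta(v)=0$ unless $\omega(v)=k$. With $u$ ranging over the path from $v$ to a taxon $x\in X[v]$, we get
$$\gamma^*_v(x)=\frac1{\omega(v)}\prod_u\Bigl(1+\frac{\delta(u)}k\Bigr)^{-1}\ge\frac1k\Bigl(1-\frac1k\sum_u\delta(u)\Bigr).\tag{3.3}$$
We claim that
$$k\,\gamma_v^*(O_Q)+D_Q/k\ge1\qquad\text{for all }v\in Q.\tag{3.4}$$
If $b_Q$ is symmetric and its children have more than $k$ taxa each, then $D_Q\ge\delta(b_Q)=k$. Otherwise $\delta$ vanishes strictly below $b_Q$. Then the sum in (3.3) is at most $D_Q$ for $x\in O_Q$. In both cases (3.4) follows.

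As $\gamma^*_v$ is constant on $O_Q$, the edge entering $v\in Q$ contributes at least $\ell(v)\mu(v)\gamma_v^*(O_Q)$ to the value of $\gamma^*$. That value is at most $M$. Multiplying (3.4) by $\ell(v)\mu(v)$, summing, and using (3.2) gives
$$\sum_{v\ne\rho}\ell(v)\mu(v)\le kM+\frac Mk\sum_QD_Q\le2\sqrt n\,M.$$
Together with (3.1), this proves the upper bound.

*The lower bound.* Let $N$ be maximal with $N(N+2+h)\le n$, where $h$ is as in Lemma 2.2. Then $N=(1-o(1))\sqrt n$, and $h<N+2$ for large $n$. Let $B$ be the caterpillar on $N+2$ leaves, that is, the shape with exactly one cherry. Its leaves $x_1,\dots,x_N$ outside the cherry are singleton orbits.

Hang $(B,H_1),\dots,(B,H_N)$ and enough single leaves to reach $n$ taxa. For each $i$, let $c$ equal one on the copy of $x_i$ in $(B,H_i)$, and let $c$ be zero elsewhere. The shapes $(B,H_i)$ are distinct and asymmetric, so some index allocates the whole edge above $(B,H_i)$ to this copy, for every $i$. Its value is $N$. A consistent index uses one distribution $\gamma_B$ on all copies of $B$. By Proposition 2.1.1 its value is at most $\sum_i\gamma_B(x_i)\le1$. ∎

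The proof is constructive. The best among $\gamma^*$ and one pure index per chain attains the guarantee, and it can be found in polynomial time.

### 3.3. Optimization over consistent diversity indices

**Theorem 3.4.**

1. *A linear function can be maximized over $\mathcal C(T,\ell)$ in time $2^{O(n/\log n)}$ times a polynomial in the input size. The problem is NP-hard, and under the exponential time hypothesis it cannot be solved in time $2^{o(n/\log n)}$. Both lower bounds hold for ultrametric trees with lengths and weights in $\{0,1\}$.*
2. *The extension complexity of $\operatorname{conv}\mathcal C(T,\ell)$ is always $2^{O(n/\log n)}$. For an infinite family of ultrametric trees it is $2^{\Omega(n/\log^2n)}$.*

*Proof.* By Proposition 2.1.3 it suffices to consider pure indices.

*Upper bounds.* A pure index is a choice of one orbit $O_S$ for each shape $S$ of a non-root vertex, subject to the following conditions. If $S=(S',S')$, then $O_S$ is the union of the two copies of $O_{S'}$. If $S=(S',S'')$ is asymmetric, then $O_S$ is $O_{S'}$ or $O_{S''}$, according to the ratio of $S$. The score vector is linear in the indicators of these choices.

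Assume $n\ge16$, and call a shape *small* if it has at most $t=\frac14\log_2n$ leaves and *large* otherwise. By the Catalan bound there are at most $4^t=\sqrt n$ small shapes. The minimal large subtrees of $T$ are disjoint, so at most $n/t$ vertices have two large parts. Fix the free ratios of all small shapes and of all shapes with two large parts. This can be done in $2^{O(n/\log n)}$ ways.

Once these ratios are fixed, the orbits of small shapes are known. The condition on a large shape $S$ involves $O_S$ and at most one other unknown orbit, which belongs to a smaller shape. So the conditions form a forest. Proposition 2.3.3 gives a linear program of polynomial size for each fixing. Solving all of them proves the time bound, and Proposition 2.3.4 proves the bound on extension complexity.

*Lower bounds.* Let $G$ be a graph with vertices $1,\dots,N$ and $m$ edges. Hang the shapes $A_i$ for all vertices $i$, together with the shapes $(A_i,A_j)$ for all edges $ij$. The tree has $n=O((N+m)\log N)$ taxa. The hung shapes are distinct and asymmetric, so their ratios can be chosen independently.

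In the hung shape $A_i$, the unmarked leaves have total score $\sigma_i=1-z_i$. In the hung shape $(A_i,A_j)$, with ratio $y_{ij}$ towards $A_i$, the two marked leaves have total score
$$\tau_{ij}=y_{ij}z_i+(1-y_{ij})z_j\le1.$$
For a pure index, $\sigma$ is the indicator vector of a vertex set $I$. We can choose $y_{ij}$ with $\tau_{ij}=1$ unless $i,j\in I$, in which case $\tau_{ij}=0$.

Hence $\sigma$ maps the face of $\operatorname{conv}\mathcal C(T,\ell)$ on which all $\tau_{ij}=1$ onto the stable set polytope of $G$. Moreover, if $e(I)$ counts the edges inside $I$, the maximum of $\sum_i\sigma_i+\sum_{ij}\tau_{ij}$ equals
$$m+\max_I\,(|I|-e(I)).$$
This is $m$ plus the stability number of $G$, since deleting one end of each edge in $I$ leaves a stable set. As $n/\log n=O(N+m)$, the lower bounds follow from Propositions 2.3.1 and 2.3.2. ∎

### 3.4. A universality theorem for diversity rankings

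A *ranking* is a total preorder $\succeq$ on $X$. An index *induces* it if $x\succeq x'$ holds exactly when $s_x\ge s_{x'}$. In an ultrametric tree the two taxa of a cherry are always tied, so we call a ranking *strict* if it has no other ties. The *realization space* $\mathcal R(T,\ell,\succeq)\subseteq[0,1]^d$ is the set of consistent indices inducing $\succeq$.

We first identify constraints that a ranking can enforce. Throughout, each occurrence of $\square$ stands for one of $<$, $=$ and $>$. Let $R$ be a shape, regarded as a pendant subtree so that its root also has ratios. Let $x$ be a leaf of $R$, and let $p_1,\dots,p_r$ be the ratios on its path, listed from $x$ up to the root of $R$. A *path constraint* on $R$ has the form
$$\Delta_0+\Delta_1p_1+\Delta_2p_1p_2+\dots+\Delta_rp_1\cdots p_r\ \square\ 0,\qquad\Delta_t\in\mathbb Q.\tag{3.5}$$

**Lemma 3.5.** *Given a shape $R$ and finitely many path constraints on it, one can construct in polynomial time an ultrametric tree with positive integer lengths and a ranking whose realization space is the set of ratios of $R$ satisfying the constraints. If no constraint is an equation, the ranking is strict.*

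*Proof.* Scale the constraints so that all $\Delta_t$ are integers. Take a complete binary tree with at least two leaves, and at least two per constraint. Replace every leaf by a copy of $R$, and call the result $T_0$. All non-root vertices above the copies are symmetric, so $T_0$ has the same free ratios as $R$.

Reserve two copies of $R$ for each constraint (3.5), and let $x',x''$ be the two copies of its leaf $x$. Number the edges above these leaves from zero, starting with the pendant edge. For $0\le t\le r$, give edge $t$ above $x'$ the length $1+\max\{\Delta_t,0\}$, and edge $t$ above $x''$ the length $1+\max\{-\Delta_t,0\}$. Give all remaining edges length one. The paths of $x'$ and $x''$ carry the same ratios. So by (2.1), $s_{x'}-s_{x''}$ is the left-hand side of (3.5).

It remains to make the tree ultrametric and to fix all other comparisons. Label the leaves of $T_0$ by consecutive positive integers $\kappa(x)$, with two leaves sharing a label exactly when they form a pair $x',x''$. Let $\Lambda$ be the total length of $T_0$, let $\lambda(x)$ be the distance from the root to $x$, and put $D=2\Lambda\max_x\kappa(x)$.

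Lengthen the edge entering $x$ by $2\kappa(x)\Lambda-2\lambda(x)\geq 0$. Then attach two new leaves to $x$ by edges of length $D-2\kappa(x)\Lambda+\lambda(x)>0$. All new leaves have distance $D$ from the root. Replacing every leaf by a cherry does not change which pendant subtrees are isomorphic, so the free ratios remain the same. By (2.1), both taxa below $x$ have score
$$D-\kappa(x)\Lambda+s_x/2,$$
where $s_x\in[0,\Lambda]$ is the score in $T_0$.

Thus cherries with different labels are ordered in the same way by every consistent index. Complete this order to a ranking by comparing the cherries below each pair $x',x''$ as its constraint prescribes. ∎

**Example 3.6.** Let $R=(((x_1,x_2),x_3),x_4)$. Let $z$ be the ratio towards $x_3$ and $y$ the ratio towards the three-taxon subtree. Then $5zy<1$ is a path constraint at $x_3$, and $5(1-z)(1-y)<1$ is one at $x_1$. Both hold at $(z,y)=(0,1)$ and $(1,0)$, but they cannot both hold when $z=1/2$. So Lemma 3.5 gives a strict ranking with a disconnected realization space.

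To go further, we translate arbitrary polynomial constraints into path constraints. A *system* has finitely many variables, each confined to a bounded open interval with rational endpoints, called its *range*. It also has finitely many constraints $f\ \square\ 0$, where $f$ is a polynomial over $\mathbb Q$. It is *strict* if it has no equations.

A system is *normal* if its variables are $\xi_1,\dots,\xi_N$ and $y_g,y'_g$ for $g=1,\dots,m$, all with range $(0,1)$, and its constraints are
$$L_g(\xi_{i(g)})\ \square\ y_gy_g',\qquad L'_g(\xi_{j(g)})\ \square\ y_g,\qquad L''_g(\xi_{k(g)})\ \square\ y'_g\qquad(g=1,\dots,m).\tag{3.6}$$
Here $L_g,L_g',L_g''$ are affine functions over $\mathbb Q$, and the sets $\{i(g),j(g)\}$ must be pairwise distinct and have two elements.

We call two sets *rationally equivalent* if there is a homeomorphism between them that is given in both directions by rational functions over $\mathbb Q$. The following lemma is proved in Appendix A.

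**Lemma 3.7.** *Let $W$ be the solution set of a system.*

1. *Some normal system has a solution set rationally equivalent to $W$.*
2. *If the given system is strict, some strict normal system has a solution set homeomorphic to $W\times\mathbb R^q$ for some $q\ge0$.*

*For polynomials of bounded degree, both can be constructed in polynomial time.*

**Theorem 3.8.** *Let $W$ be a bounded set defined by finitely many polynomial equations and strict inequalities over $\mathbb Q$.*

1. *There are an ultrametric tree $(T,\ell)$ with positive integer lengths and a ranking $\succeq$ such that $\mathcal R(T,\ell,\succeq)$ is rationally equivalent to $W$.*
2. *If $W$ is defined by strict inequalities only, there are such a tree and a strict ranking such that $\mathcal R(T,\ell,\succeq)$ is homeomorphic to $W\times\mathbb R^q$ for some $q\ge0$.*

*Proof.* Enclose $W$ in a box and apply the corresponding part of Lemma 3.7. For the resulting normal system, consider the shapes
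$$A_i=(\bullet,H_i),\qquad B_g=(A_{i(g)},A_{j(g)}),\qquad C_g=(B_g,A_{k(g)}).$$
By the condition on the sets $\{i(g),j(g)\}$, these shapes are distinct and asymmetric. Let $R$ be obtained by joining all $A_i$ and $C_g$ in any binary tree. Call every asymmetric shape in $R$ other than the $A_i$, $B_g$ and $C_g$ *auxiliary*.

Identify $y_g$ with the ratio of $B_g$ towards $A_{i(g)}$, and $y'_g$ with the ratio of $C_g$ towards $B_g$. Put $\xi_i=1/z_i-1$, so that $\xi_i\in(0,1)$ means $z_i\in(1/2,1)$.

First, we enforce $z_i\in(1/2,1)$ and $y_g,y_g'\in(0,1)$. We also require each auxiliary ratio to equal $1/2$ in part 1, and to lie in $(0,1)$ in part 2. Each requirement consists of conditions $p\ \square\ a$, where $p$ is a ratio and $a\in\mathbb Q$. Choose a leaf whose path has $p=p_t$, and impose the path constraint
$$p_1\cdots p_{t-1}(p_t-a)\ \square\ 0.$$
The ratios $p_1,\dots,p_{t-1}$ belong to smaller shapes. By induction on the number of leaves they are positive, and so they can be cancelled. Hence these path constraints together are equivalent to the requirements.

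Second, we enforce (3.6). Fix $g$ and write $i,j,k$ for $i(g),j(g),k(g)$. Multiplying the three constraints by the positive numbers $z_i,z_j,z_k$ gives
$$\begin{aligned}
z_iL_g(\xi_i)\ &\square\ z_iy_gy'_g,\\
z_jL'_g(\xi_j)\ &\square\ z_j-z_j(1-y_g),\\
z_kL''_g(\xi_k)\ &\square\ z_k-z_k(1-y'_g).
\end{aligned}$$
For affine $L$, the function $zL(1/z-1)$ is affine in $z$. Inside a copy of $C_g$, the ratios above the three marked leaves begin with
$$(z_i,\ y_g,\ y_g'),\qquad(z_j,\ 1-y_g),\qquad(z_k,\ 1-y_g').$$
So all three constraints are path constraints.

The ratios satisfying all our path constraints therefore correspond to the solutions of the normal system through $z_i=1/(1+\xi_i)$. In part 1 the auxiliary ratios are constant. In part 2 each contributes a factor $(0,1)$, and no constraint is an equation. Lemma 3.5 completes the proof. ∎

For example, take $W=\{\theta\}$ for a real algebraic number $\theta$. Then some ranking is induced by exactly one consistent index, and the ratios of this index generate the field $\mathbb Q(\theta)$.

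**Corollary 3.9.** *Deciding whether a given ranking is induced by a consistent diversity index is $\exists\mathbb R$-complete. This holds even for strict rankings of ultrametric trees with positive integer lengths.*

*Proof.* Formula (2.1) shows membership in $\exists\mathbb R$. For hardness, take strict inequalities $f_a(\xi)>0$ of bounded degree, as in Proposition 2.3.5. They have a common real solution if and only if the homogeneous inequalities $\xi_0^{\deg f_a}f_a(\xi/\xi_0)>0$ have one with $\xi_0\in(0,1)$ and all other variables in $(-1,1)$. Apply Theorem 3.8.2 to this strict system. Every step of its construction takes polynomial time, and the realization space is non-empty exactly when the system is solvable. ∎

## 4. Conclusions and future research

Consistency is a modelling assumption with a measurable price. On the trees of Proposition 3.1 it changes nothing. In general, a planner who requires it may lose a factor of order $\sqrt n$ in a linear criterion, and can no longer rely on linear programming to select an index or to test a ranking. A planner who does not require it can work directly with the coefficients $\gamma_v(x)$.

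Two quantitative gaps remain. We have not determined the best asymptotic constant in Theorem 3.3, which lies between one and two. The exponents in Theorem 3.4.2 differ by a logarithmic factor, inherited from Proposition 2.3.2. Any bound $2^{\Omega(N)}$ for stable set polytopes of bounded-degree graphs closes this gap through our reduction; see the recent preprint [17, Appendix B] for bounds of this kind.

Our extremal trees repeat carefully chosen subtrees. It would be useful to know the price of consistency for trees drawn from a Yule process, and whether their rankings can typically be tested in polynomial time.

## Appendix A. Proof of Lemma 3.7

We must bring a system into the form (3.6), either up to rational equivalence or, for a strict system, up to a factor $\mathbb R^q$ and without using equations.

*Proof.* After an affine change of variables, all ranges are $(1,2)$. By moving negative terms across and adding one to both sides, write each constraint as $F\ \square\ G$. Here $F$ and $G$ are formulas built from variables and positive rationals by binary sums and products.

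*Substitution.* Suppose one side of a constraint has the form $\alpha+\beta E$, where $\alpha,\beta,E$ are continuous rational functions on the box of ranges and $\beta>0$. Suppose also that $a<E<b$ on this box. To *substitute* for $E$, replace this occurrence of $E$ by a new variable $t$ with range $(a,b)$, and add one constraint as follows.

In part 1, add $t=E$. The new solution set is the graph of $E$ over the old one, so the two are rationally equivalent.

In part 2, add $t<E$ if $E$ occurs on the larger side, and $t>E$ otherwise. Consider the first case, with old constraint $F<\alpha+\beta E$. The conditions on $t$ are
$$\max\{a,(F-\alpha)/\beta\}<t<E.$$
This interval has continuous endpoints and is non-empty exactly when the old constraint holds. Hence the new solution set is homeomorphic to the product of the old one with $\mathbb R$. The second case is symmetric.

*Reduction to products.* For each original constraint, substitute for $F$ and $G$, and then for all their subformulas from the top down. Use a separate variable for each occurrence. Interval arithmetic supplies ranges with positive rational endpoints.

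We obtain a constraint $t_F\ \square\ t_G$ for each original constraint. For the variable $t$ of each subformula we also obtain one of
$$t\ \square\ a,\qquad t\ \square\ \xi,\qquad t\ \square\ t_1t_2,\qquad t\ \square\ t_1+t_2.$$
Here $a$ is a positive constant, $\xi$ is an original variable, and $t_1,t_2$ belong to the two immediate subformulas. In the last case, write $t_1+t_2=(t_1/t_2+1)t_2$ and substitute $t_3$ for $t_1/t_2$. Clearing the denominator leaves
$$t\ \square\ (t_3+1)t_2,\qquad t_1\ \square\ t_3t_2.$$

Every constraint now reads $t\ \square\ E_1E_2$, where each $E_i$ is a positive affine function of one variable. We take $E_2=1$ where there is only one factor, and regard a constant as a function of any original variable.

Pair the variable on the left with the variable of $E_1$. This gives $\{t_F,t_G\}$ for an original constraint, $\{t,\xi\}$ for a constant or variable, $\{t,t_1\}$ for a product, and $\{t,t_3\}$ and $\{t_1,t_3\}$ for a sum. Since every occurrence has its own variable, these pairs are distinct two-element sets.

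*Normalization.* For each constraint $t\ \square\ E_1E_2$, choose an integer $K$ exceeding $E_1$ and $E_2$ on the box, and rewrite the constraint as
$$t/K^2\ \square\ (E_1/K)(E_2/K).$$
Substitute variables $y_g$ and $y_g'$ with range $(0,1)$ for the two factors. This produces the three constraints (3.6). Finally, rescale all other ranges to $(0,1)$, which changes only the affine functions in (3.6).

For bounded degree, the initial change of variables takes polynomial time. The number of substitutions is linear in the size of the formulas, and interval arithmetic on formulas produces numbers of polynomial bit length. Hence the construction takes polynomial time. ∎

## References

[1] E. Balas, *Disjunctive programming: properties of the convex hull of feasible points*, Discrete Appl. Math., 89 (1998), pp. 3–44.

[2] M. Bordewich and C. Semple, *Quantifying the difference between phylogenetic diversity and diversity indices*, J. Math. Biol., 88 (2024), article 40.

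[3] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf, *Exponential lower bounds for polytopes in combinatorial optimization*, J. ACM, 62 (2015), article 17.

[4] M. Fischer, A. Francis, and K. Wicke, *Phylogenetic diversity rankings in the face of extinctions: the robustness of the Fair Proportion index*, Syst. Biol., 72 (2023), pp. 606–615.

[5] M. Frohn and K. Manson, *A minimal compact description of the diversity index polytope*, arXiv:2409.15641.

[6] M. Frohn and K. Manson, *On properties driving diversity index selection*, arXiv:2502.07426.

[7] M. Göös, R. Jain, and T. Watson, *Extension complexity of independent set polytopes*, SIAM J. Comput., 47 (2018), pp. 241–269.

[8] R. Impagliazzo, R. Paturi, and F. Zane, *Which problems have strongly exponential complexity?*, J. Comput. System Sci., 63 (2001), pp. 512–530.

[9] S. Junges, J.-P. Katoen, G. A. Pérez, and T. Winkler, *The complexity of reachability in parametric Markov decision processes*, J. Comput. System Sci., 119 (2021), pp. 183–210.

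[10] K. Manson and M. Steel, *Spaces of phylogenetic diversity indices: combinatorial and geometric properties*, Bull. Math. Biol., 85 (2023), article 78.

[11] J. Matoušek, *Intersection graphs of segments and $\exists\mathbb R$*, arXiv:1406.2636.

[12] N. E. Mnëv, *The universality theorems on the classification problem of configuration varieties and convex polytopes varieties*, in Topology and Geometry: Rohlin Seminar, Lecture Notes in Math. 1346, Springer, 1988, pp. 527–543.

[13] J. Müller and G. Montúfar, *The geometry of memoryless stochastic policy optimization in infinite-horizon POMDPs*, in International Conference on Learning Representations, 2022.

[14] M. Schaefer and D. Štefankovič, *Fixed points, Nash equilibria, and the existential theory of the reals*, Theory Comput. Syst., 60 (2017), pp. 172–193.

[15] P. W. Shor, *Stretchability of pseudolines is NP-hard*, in Applied Geometry and Discrete Mathematics, DIMACS Ser. 4, AMS, 1991, pp. 531–554.

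[16] M. J. Wainwright and M. I. Jordan, *Graphical models, exponential families, and variational inference*, Found. Trends Mach. Learn., 1 (2008), pp. 1–305.

[17] *Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence*, preprint, arXiv:2612.35578, 2026.
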